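\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sxc}{sxc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{{\cal B}^{[2]}}

\begin{document}

\title{Optimal Exponents for Semidefinite Descriptions\\ of the Cut Polytope and the QAP-Polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a set $X$ of words of length $n$ over $q$ letters, the \emph{second-order polytope} $X^{[2]}$ is the convex hull of the matrices $xx^T$, where $x$ runs over the incidence vectors of the words. Permutations give the QAP-polytope, and binary words give a copy of the cut polytope. We prove that, for every $\varepsilon>0$, every semidefinite extended formulation of $X^{[2]}$ has size at least $c_\varepsilon|X|q^{-\varepsilon n}$, where $c_\varepsilon>0$ depends only on $\varepsilon$. Size $|X|$ always suffices. Hence the semidefinite and the linear extension complexity are both $2^{n-o(n)}$ for the cut polytope and both $(n!)^{1-o(1)}$ for the QAP-polytope. The bound is forced by a bounded-rank version of the generic inequality of Aurora and Mehta. For the QAP-polytope it persists when all instances of their inequality are added free of charge.
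\end{abstract}

\maketitle

\section{Introduction}

Identify a word $x\in[q]^n$ with the $0/1$ vector in which $x_{ij}=1$ exactly when the $i$-th letter is $j$. For a non-empty $X\subseteq[q]^n$ we call $X^{[2]}=\mathrm{conv}\{xx^T\mid x\in X\}$ the \emph{second-order polytope} of $X$. When $X$ is the set of permutations, this is the second-order Birkhoff polytope $\B$, or QAP-polytope, studied by Aurora and Mehta \cite{AM}. When $X=[2]^n$, it is affinely isomorphic to the correlation polytope, and so to the cut polytope of the complete graph on $n+1$ vertices \cite{DL}.

Minimizing a quadratic function over $X$ is linear optimization over $X^{[2]}$, so one would like a short description of this polytope. Aurora and Mehta start from a semidefinite relaxation of $\B$ and add the linearizations of
\begin{equation}\label{gen}
(y-\beta)(y-\beta+1)\ge0,\qquad y=\textstyle\sum_{ij}n_{ij}x_{ij},\qquad n_{ij},\beta\in\Z .
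\end{equation}
They show that this generic inequality covers all the facets then known, and that it is still not enough. We ask how large a complete description has to be.

A \emph{semidefinite description of size $r$} of a convex set presents it as an affine image of an affine section of the cone of $r\times r$ real positive semidefinite (psd) matrices. The least such $r\ge1$ is denoted by $\sxc$. Linear extended formulations are the diagonal case, and listing the vertices gives one of size $|X|$ for $X^{[2]}$. For the cut polytope and for $\B$, the best lower bound on $\sxc$ that we know of is $2^{\Omega(n)}$, which follows from \cite{PP}.

We will show that listing the vertices is nearly optimal. For every $\varepsilon>0$ there is a $c_\varepsilon>0$ such that
\[
\sxc(X^{[2]})\ \ge\ c_\varepsilon\,|X|\,q^{-\varepsilon n}\qquad\text{for all }n,\ q\ge2\text{ and }X\subseteq[q]^n .
\]
This determines the exponent whenever $|X|\ge q^{\Omega(n)}$. In particular the cut polytope has no semidefinite or linear description of size $1.999^n$ for large $n$, and $\B$ needs size $(n!)^{1-o(1)}$. The results concern descriptions of the whole polytope, that is, arbitrary quadratic objectives. We make no claim about objectives restricted to the Koopmans--Beckmann form.

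The proof replaces the single integer $y$ of (\ref{gen}) by a bounded number of random integer linear forms. Section \ref{test} builds a test function which is negative against a certain quadratic polynomial in these forms. Sections \ref{block} and \ref{size} show that the test is almost non-negative against every psd factorization whose order is too small to identify $x$. Section \ref{insuf} returns to inequality (\ref{gen}).

\section{Lattice Inequalities of $X^{[2]}$}\label{lattice}

Let $f$ be a polynomial of degree at most two which is non-negative on $\Z^k$. Such polynomials form the cone studied by Erdahl \cite{Er}. For any vectors $n_{ij}\in\Z^k$ we have $f(\sum_{ij}n_{ij}x_{ij})\ge0$ on all words. Expand the left side, and replace $x_{ij}x_{i'j'}$ by $Y_{ij,i'j'}$ and $x_{ij}$ by $Y_{ij,ij}$. The result is a linear inequality valid for $X^{[2]}$, which we call a \emph{lattice inequality of type $f$}. Inequality (\ref{gen}) is of this kind with $k=1$.

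We use the easy direction of the factorization theorem \cite{Ya,FMPTW,GPT}.

\begin{lemma}\label{fact}
Let a convex set containing $X^{[2]}$ have a semidefinite description of size $r-1$, and let $\{F_S\}$ be a family of affine functions non-negative on it. Then there are $r\times r$ psd matrices $A(S)$ and $B(x)$ with $F_S(xx^T)=\Tr A(S)B(x)$ for all $S$ and all $x\in X$.
\end{lemma}

\begin{proof}
Pass to the smallest face of the psd cone containing the section, so that the section is strictly feasible. By duality, $F_S$ agrees on the section with $Z\mapsto\Tr A'Z+a$ for some $A'\succeq0$ and $a\ge0$. Take $A(S)=A'\oplus a$ and $B(x)=Z_x\oplus1$, where $Z_x$ is a preimage of $xx^T$. $\Box$
\end{proof}

\subsection{Random Labels}

Let $\Sigma\subset\Z^k$ be finite. A \emph{labeling scheme} on $\{0,1\}^N$ is a sequence of functions $\pi_1,\dots,\pi_N$, where $\pi_j$ depends on the first $j$ bits and $\pi_j(u0)\ne\pi_j(u1)$ for all $u\in\{0,1\}^{j-1}$. For each $j$ and each value of $\pi_j$, draw an independent uniform element of $\Sigma$, called a \emph{label of level $j$}. We write $S$ for the collection of all labels.

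A string $x$ selects one label at each level, the one indexed by $\pi_j(x)$. Let $y(x)$ be the sum of the selected labels. Fixing a prefix and keeping only the next $\ell$ levels gives a labeling scheme on $\{0,1\}^\ell$.

\subsection{Matrix Inequalities}

From now on matrices are complex, and $\|\cdot\|_p$ is the Schatten norm. For any psd matrix $\rho$, normalized or not, put $H(\rho)=-\Tr\rho\ln\rho$. We use the following standard facts \cite{Bh,Wa,Be}.
\begin{enumerate}
\item Schatten norms satisfy H\"older's inequality and the Riesz--Thorin theorem.
\item The logarithm and the powers with exponent in $[0,1]$ are operator monotone.
\item $H$ is concave. Deleting the off-diagonal blocks of a psd matrix $\rho$ with $b$ diagonal blocks increases $H$ by an amount between $0$ and $(\ln b)\Tr\rho$.
\item The relative entropy $\Tr\rho(\ln\rho-\ln\omega)$ is at least $\Tr\rho-\Tr\omega$, and it does not increase under a measurement.
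\item (Lieb \cite{Li}) For $0<\kappa<1$ and fixed $T$, the map $(\tau,K)\mapsto\Tr\tau^\kappa TK^{1-\kappa}T^*$ is jointly concave on psd matrices. Being homogeneous of degree one, it is superadditive.
\end{enumerate}

\section{A Test Function}\label{test}

For $\phi:\{0,1\}^k\to\C$ let $\|\phi\|_*$ be the minimum of $\sum_j|c_j|$ over all finite expansions $\phi(y)=\sum_jc_je^{i\langle\xi_j,y\rangle}$ with $\xi_j\in\mathbb{R}^k$. The next lemma (proved in \ref{apxA}) gives a quadratic polynomial which is not a sum of squares of small total norm.

\begin{lemma}\label{hard}
There is a constant $C$ such that for every large $h$ there exist an integer $k\in[h,Ch]$, a quadratic polynomial $f$ with $0\le f(y)\le k^C(1+\|y\|^2)$ on $\Z^k$, and a real function $D_0$ on $\{0,1\}^k$, with
\[
\sum_yD_0(y)f(y)=-2,\qquad \sum_yD_0(y)|\phi(y)|^2\ge-2^{1-h}\|\phi\|_*^2\quad\text{for all }\phi .
\]
\end{lemma}

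A \emph{trigonometric polynomial} on $\Z^k$ is a finite linear combination of functions $e^{i\langle\xi,y\rangle}$. Its frequencies $\xi$ lie in the torus $(\mathbb{R}/2\pi\Z)^k$, on which $|\xi|$ denotes the maximum-norm distance from $0$. Adding a little positive mass to $D_0$ gives the test function we need. The proof is in \ref{apxB}.

\begin{lemma}\label{testfn}
For every integer $T\ge1$ there exist $k$, numbers $\delta,\Lambda>0$, a quadratic polynomial $f$ with $0\le f(y)\le\Lambda(1+\|y\|^2)$ on $\Z^k$, and a real function $D=D_0+\nu$ on $\Z^k$ such that

(i) $D_0$ is supported on $\{0,1\}^k$ and $\sum_yD_0(y)f(y)=-2$,

(ii) $\nu\ge0$ and $\Lambda\sum_y\nu(y)(1+\|y\|^2)\le1$,

(iii) $\sum_yD(y)|\phi(y)|^2\ge0$ for every trigonometric polynomial $\phi$ whose frequencies are covered by $T$ balls of radius $\delta$.
\end{lemma}

\subsection{An Operator Form of the Test}

Given $\alpha\in(0,1)$, apply Lemma \ref{testfn} with $T=\lceil2/\alpha\rceil$. Fix an integer $R\ge2\pi\sqrt{2/\alpha}/\delta$ and put
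\[
d=\textstyle\sum_y|D(y)|,\qquad \Sigma=\{-kR,\dots,kR\}^k .
\]
All these objects depend only on $\alpha$.

Let $L>2kR$ and $G=(\Z/L\Z)^k$. For $y\in G$ let $D_L(y)$ be the sum of $D$ over the residue class $y$. On $\C^G$ let $\mathcal A$ be the average of the translations by the vectors of $\{0,\dots,R-1\}^k$, and put
\[
W=I-\tfrac12\mathcal A^*\mathcal A\ \succ\ 0 .
\]
The operator $\mathcal A^*\mathcal A$ multiplies the character of frequency $\xi$ by a number $\psi(\xi)\in[0,1]$. Summing a geometric series shows that $\psi(\xi)\le(\pi/(R|\xi|))^2$.

\begin{lemma}\label{operator}
For every $m\ge1$, let $\mathbf D$ be multiplication by $D_L(z_1+\dots+z_m)$ on $\C^{G^m}$. Then
\[
\mathbf D+2d\,2^{-\alpha m}I+2d\,4^{\alpha m}\,W^{\otimes m}\ \succeq\ 0 .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of frequencies $(\theta_1,\dots,\theta_m)$ of $G^m$ with $\sum_b\psi(\theta_b)\ge\alpha m$. We first show that $\langle v,\mathbf Dv\rangle\ge0$ if all frequencies of $v$ lie in $\Omega$.

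The operator $\mathbf D$ preserves the span of each coset $\{(\theta_1+\xi,\dots,\theta_m+\xi)\}_\xi$ of frequencies. So we may assume $v=e^{i\sum_b\langle\theta_b,z_b\rangle}\phi(\sum_bz_b)$. Then $\langle v,\mathbf Dv\rangle$ is a positive multiple of $\sum_{y\in\Z^k}D(y)|\phi(y)|^2$. For each frequency $\xi$ of $\phi$, at least $\alpha m/2$ indices $b$ satisfy $\psi(\theta_b+\xi)>\alpha/2$, and hence $|\theta_b+\xi|\le\delta/2$. Frequencies at distance more than $\delta$ have disjoint sets of such indices. A maximal set of frequencies with pairwise distances above $\delta$ therefore has at most $T$ elements, and Lemma \ref{testfn}(iii) applies.

For general $v$, let $v'$ be its part with frequencies outside $\Omega$. As $\|\mathbf D\|_\infty\le d$,
\[
\langle v,\mathbf Dv\rangle\ge-3d\|v\|\|v'\|\ge-2d\big(2^{-\alpha m}\|v\|^2+2^{\alpha m}\|v'\|^2\big).
\]
Finally $1-\psi/2\ge2^{-\psi}$ gives $\|v'\|^2\le2^{\alpha m}\langle v,W^{\otimes m}v\rangle$. $\Box$
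\end{proof}

Call a family of orthogonal projections $\Pi(z)$, $z\in G$, \emph{$\beta$-sparse} if its average over each translate of $\Sigma$ is $\preceq\beta I$. The next lemma removes one factor $W$ from an inequality of the above kind.

\begin{lemma}\label{peel}
Let $F(z)$, $z\in G$, be Hermitian matrices and let $C$ be invertible, with $\bigoplus_zF(z)+W\otimes C^*C\succeq0$. For every $\eta>0$ there is a $4\eta$-sparse family $\Pi$ such that
\[
F(z)\ \succeq\ -C^*\big(I-\eta(I-\Pi(z))\big)C\qquad\text{for all }z .
\]
\end{lemma}

\begin{proof}
Put $F'(z)=(C^*)^{-1}F(z)C^{-1}+I$, so that $\bigoplus_zF'(z)\succeq\frac12\mathcal A^*\mathcal A\otimes I\succeq0$. Let $\Pi(z)$ be the spectral projection of $F'(z)$ for $[0,\eta]$. Then $F'(z)\succeq\eta(I-\Pi(z))$, which is the stated inequality.

Let $\bar\Pi$ be the average of $\Pi$ over a translate of $\Sigma$. For a vector $u$, let $g(z)=\Pi(z)u$ on that translate and $g(z)=0$ elsewhere. The function $\mathcal Ag$ has sum $|\Sigma|\bar\Pi u$, and its support has at most $(2kR+R)^k\le2|\Sigma|$ points. By Cauchy--Schwarz,
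\[
\tfrac14|\Sigma|\,\|\bar\Pi u\|^2\le\tfrac12\|\mathcal Ag\|^2\le\textstyle\sum_z\langle g(z),F'(z)g(z)\rangle\le\eta|\Sigma|\,\langle u,\bar\Pi u\rangle .
\]
Hence $\bar\Pi\preceq4\eta I$. $\Box$
\end{proof}

\section{One Block of Bits}\label{block}

Throughout this section we have a labeling scheme on $\{0,1\}^\ell$, a finite-dimensional space $\mathcal H$, and a family $\Pi_a$ of projections on $\mathcal H$ for each $a\in\{0,1\}^\ell$. None of the estimates depends on $k$, $\Sigma$, $G$ or $\dim\mathcal H$. This is what allows us to choose $\alpha$ here and the test function afterwards.

\subsection{An Entropy Inequality}

Let $\rho(S)$ be psd matrices on $(\C^2)^{\otimes\ell}\otimes\mathcal H$ whose mean $\bar\rho=\E\rho(S)$ has trace one. For a string $u$ of length at most $\ell$, let $\rho_u$ be the diagonal block in which the first $|u|$ bits equal $u$. Define
\begin{equation}\label{three}
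c=\sum_{a}H(\bar\rho_a)-H(\bar\rho),\qquad \iota=H(\bar\rho)-\E H(\rho(S)),\qquad \mu=\E\sum_a\Tr\rho(S)_a\big(I-\Pi_a(y(a))\big),
\end{equation}
where $a$ runs over $\{0,1\}^\ell$. Thus $c\in[0,\ell\ln2]$ measures the off-diagonal part of $\bar\rho$, and $\iota$ measures the dependence of $\rho(S)$ on $S$. The number $\mu$ is the mass missed by the projections.

\begin{lemma}\label{entropy}
If every $\Pi_a$ is $\beta$-sparse, where $0<\beta<1$, then
\[
\frac c\ell\ \le\ 2\sqrt\mu+2\sqrt{\frac{\iota/\ell+2}{\ln(1/\beta)}} .
\]
\end{lemma}

\begin{proof}
For a string $u$, let $\omega_u$ be the conditional expectation of $\rho(S)_u$ given the labels selected by $u$ and all labels of level greater than $|u|$. Put $H_j=\sum_{|u|=j}\E H(\omega_u)$. Then $H_0=H(\bar\rho)-\iota$, and $H_\ell\le H(\bar\rho)+c$ by concavity.

Fix $j\in[\ell]$. In the following sums $u$ runs over the strings of length $j-1$. Let $s_0,s_1$ be the two labels of level $j$ selected by $u0$ and $u1$; they are independent. Let $\tau_u$ be the average of $\omega_u$ over the other labels of level $j$. Write it as a $2\times2$ block matrix $(\tau_u^{bb'})$ according to bit $j$. Then $\omega_{u0}=\E_{s_1}\tau_u^{00}$ and $\omega_{u1}=\E_{s_0}\tau_u^{11}$. We have
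\[
\E H(\omega_u)\le\E H(\tau_u)\le\E H(\tau_u^{00})+\E H(\tau_u^{11})\le\E H(\omega_{u0})+\E H(\tau_u^{11}).
\]
So the relative entropy
\[
J_j=\sum_u\E\Tr\tau_u^{11}(\ln\tau_u^{11}-\ln\omega_{u1})=\sum_u\E\big[H(\omega_{u1})-H(\tau_u^{11})\big]
\]
is at most $H_j-H_{j-1}$. Consequently
\begin{equation}\label{sumJ}
\textstyle\sum_jJ_j\le\iota+\ell\ln2 .
\end{equation}

Next we bound $c$. Let $\tau$ be a psd $2\times2$ block matrix with block diagonal part $\tau'$. The matrix $\omega=\tau'+|\tau-\tau'|$ is block diagonal and dominates $\tau$. Therefore
\[
\Tr\tau\ln\tau\le\Tr\tau\ln\omega=\Tr\tau'\ln\omega\le\Tr\tau'\ln\tau'+\Tr(\omega-\tau'),
\]
that is, $H(\tau')-H(\tau)\le2\|\tau^{01}\|_1$. Applying this to each $\bar\rho_u$ and telescoping gives
\begin{equation}\label{sumc}
c\le2\textstyle\sum_je_j,\qquad\text{where } e_j=\sum_u\|\bar\rho_u^{01}\|_1 .
\end{equation}

Since $\bar\rho_u=\E\tau_u$, there are non-random unitaries $U_u$ with $e_j=\sum_u\E\Tr U_u\tau_u^{01}$. Let $P_u$ be the direct sum of $\Pi_a(y(a))$ over the strings $a$ extending $u0$. Split $U_u$ as $U_u(I-P_u)+U_uP_u$, and factor $\tau_u^{bb'}=X_bX_{b'}^*$. Cauchy--Schwarz gives
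\[
e_j\le\Big(\sum_u\E\Tr\tau_u^{00}(I-P_u)\Big)^{1/2}+\sqrt{p_j}\ \le\ \sqrt\mu+\sqrt{p_j},\qquad p_j=\sum_u\E\Tr\tau_u^{11}U_uP_uU_u^* .
\]
The second inequality holds because $P_u$ depends only on labels that were not averaged out in $\tau_u$.

The matrix $\omega_{u1}$ does not depend on $s_0$, and $\E_{s_0}P_u\preceq\beta I$. So replacing $\tau_u^{11}$ by $\omega_{u1}$ turns $p_j$ into a number $p'\le\beta w$, where $w=\sum_u\E\Tr\tau_u^{11}\le1$. Measuring with the projections $U_uP_uU_u^*$ gives
\[
J_j\ge p_j\ln\frac{p_j}{p'}+(w-p_j)\ln\frac{w-p_j}{w-p'}\ge p_j\ln(1/\beta)-\ln2 .
\]
The lemma follows from (\ref{sumJ}), (\ref{sumc}) and the concavity of the square root. $\Box$
\end{proof}

\subsection{From Entropy to Moments}

\begin{lemma}\label{lieb}
Let $\tau_a\succ0$ be finitely many matrices whose sum $\tau$ has trace one. Let $0<\kappa<1$ and $Q_a=\tau_a^{\kappa/2}\tau^{-\kappa/2}$. Then $\|Q_a\|_\infty\le1$, and

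(i) $\sum_a\Tr Q_a\tau_aQ_a^*\ge\exp\big(-\kappa[\sum_aH(\tau_a)-H(\tau)]\big)$,

(ii) $\sum_a\|Q_aTK_a^{(1-\kappa)/2}\|_2^2\le\|T(\sum_aK_a)^{(1-\kappa)/2}\|_2^2$ for all $T$ and all $K_a\succeq0$.
\end{lemma}

\begin{proof}
The norm bound follows from $\tau_a^\kappa\preceq\tau^\kappa$. Part (ii) is Lieb's superadditivity for the matrix $\tau^{-\kappa/2}T$.

By Cauchy--Schwarz, the square root of the left side of (i) is at least $\sum_a\Tr\tau_a^{1+\kappa/2}\tau^{-\kappa/2}$. Let $(\lambda,v)$ run over orthonormal eigenpairs of all the $\tau_a$, and $(\lambda',v')$ over those of $\tau$. The last sum is the mean of $(\lambda/\lambda')^{\kappa/2}$ under the probabilities $\lambda|\langle v,v'\rangle|^2$. The mean of $\ln(\lambda/\lambda')$ is $H(\tau)-\sum_aH(\tau_a)$, so Jensen's inequality gives (i). $\Box$
\end{proof}

Given $\varepsilon\in(0,1)$, put $M=8/\varepsilon$. Choose first $\eta\in(0,1/4)$ and then $\alpha>0$ so that
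\begin{equation}\label{constants}
2\sqrt{\frac{M+2}{\ln(1/(4\eta))}}\le\frac\varepsilon8,\qquad 2\sqrt{\frac{3\alpha M}{\eta}}\le\frac\varepsilon8 .
\end{equation}
For blocks of length $\ell$ put $t=\ell/(3\alpha)$, $\kappa=M/t$ and $\theta=1-\kappa$. Note that $t>M>1$.

\begin{lemma}\label{moment}
For $a\in\{0,1\}^\ell$, let $K_a,Y_a\succ0$ be matrices on $\mathcal H$ and let $\Pi_a$ be $4\eta$-sparse. Put $K=\sum_aK_a$, $A_a=Y_a^{1/2}K_a^{\theta/2}K^{-\theta/2}$ and
\[
Y(S)=\sum_aA_a^*\Big(I-\eta\big(I-\Pi_a(y(a))\big)\Big)A_a .
\]
Then $\E\Tr Y(S)^t\le2^{\varepsilon M\ell/2}\sum_a\Tr Y_a^t$.
\end{lemma}

\begin{proof}
Scale so that $\sum_a\Tr Y_a^t=1$, and let $V=(\E\Tr Y(S)^t)^{1/t}$. We may assume $V>1$. Let $t'$ be the exponent conjugate to $t$ and put $X(S)=(Y(S)/V)^{t-1}\succ0$. Then $\E\Tr X(S)^{t'}=1$ and $V=\E\Tr X(S)Y(S)$. By convexity, $\bar X=\E X(S)$ satisfies $\|\bar X\|_{t'}\le1$.

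Let $A$ be the block column with entries $A_a$. Put $w=\Tr A\bar XA^*$ and $\rho(S)=AX(S)A^*/w$. With $c,\iota,\mu$ as in (\ref{three}),
\begin{equation}\label{value}
V=w(1-\eta\mu).
\end{equation}
We bound $w$ in two ways.

First apply Lemma \ref{lieb} to $\tau_a=\bar X^{1/2}A_a^*A_a\bar X^{1/2}/w$. The matrices $\tau_a$ and $\tau$ have the same non-zero eigenvalues as $\bar\rho_a$ and $\bar\rho$. So the bracket in (i) equals $c$. Consider the linear map
\[
\mathcal T(T)=\textstyle\bigoplus_aQ_aTK^{-\theta/2}K_a^{\theta/2}.
\]
It is a contraction for $\|\cdot\|_2$ by (ii), and for $\|\cdot\|_\infty$ because $K_a^\theta\preceq K^\theta$. By Riesz--Thorin it is a contraction for $\|\cdot\|_{2t'}$. Now (i) and H\"older's inequality give
\begin{equation}\label{first}
we^{-\kappa c}\le\Big\|\mathcal T(\bar X^{1/2})\bigoplus_aY_a^{1/2}\Big\|_2^2\le\|\bar X\|_{t'}\Big(\sum_a\Tr Y_a^t\Big)^{1/t}\le1 .
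\end{equation}
This argument applies to every positive definite matrix of $t'$-norm at most one in place of $\bar X$. Since $c\le\ell\ln2$ always holds, duality gives $w\le\|A^*A\|_t\le2^{\kappa\ell}$.

Second, let $p$ be the probability of each value of $S$, and let $T=(A^*A)^{1/2}$. Apply Lemma \ref{lieb}, with $1/t$ in place of $\kappa$, to $\tau_S=pTX(S)T/w$ and $K_S=pX(S)^{t'}$. Since $AT^{-1}$ is an isometry, the bracket in (i) equals $\ln(1/p)-\iota$. Also $K_S^{1-1/t}=p^{1-1/t}X(S)$ and $\sum_S\Tr K_S=1$. So (i), (ii) and H\"older's inequality give
\begin{equation}\label{second}
we^{\iota/t}\le\sum_S\big\|Q_STK_S^{(1-1/t)/2}\big\|_2^2\le\Tr T^2\Big(\sum_SK_S\Big)^{1/t'}\le\|A^*A\|_t\le2^{\kappa\ell}.
\end{equation}

As $w\ge V>1$, inequality (\ref{second}) gives $\iota\le M\ell$. From (\ref{value}) we get $\eta\mu\le\ln w\le\kappa\ell=3\alpha M$. Lemma \ref{entropy} and (\ref{constants}) now give $c\le\varepsilon\ell/4$. By (\ref{first}), $V^t\le w^t\le e^{Mc}\le2^{\varepsilon M\ell/2}$. $\Box$
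\end{proof}

\section{The Size of a Description of $X^{[2]}$}\label{size}

Fix $\varepsilon\in(0,1)$. Take $M,\eta,\alpha$ from (\ref{constants}), and then $k,f,D,d,R,\Sigma$ from Section \ref{test}. These depend only on $\varepsilon$. Consider a labeling scheme on $\{0,1\}^N$, where $N=m\ell$, and divide the levels into $m$ consecutive blocks of length $\ell$. Put $L=2kRN+1$. Every $y(x)$ lies in the box $\{-kRN,\dots,kRN\}^k$, which is a set of representatives for $G$.

\begin{lemma}\label{almost}
Suppose $|G|^{2m}\le2^N$ and $r\le2^N$. Let $K_x$, $x\in\{0,1\}^N$, be non-random $r\times r$ psd matrices with $\sum_xK_x\preceq I$ and $K_x\preceq2^{-\varepsilon N}I$. Let $\zeta(S)\ge0$ be least with $\sum_xD_L(y(x))K_x\succeq-\zeta(S)I$. Then $\E\zeta\le4d\,2^{-\alpha m}$.
\end{lemma}

\begin{proof}
By continuity we may assume $K_x\succ0$. Put $D'=D_L+2d\,2^{-\alpha m}$, and let $y_b(x)$ be the sum of the labels that $x$ selects in block $b$. For a string $u$ of length $b\ell$, let $K_u$ be the sum of $K_x$ over the extensions $x$ of $u$. On $\C^{G^b}\otimes\C^r$ define
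\[
F_u=\bigoplus_{z_1,\dots,z_b}\ \sum_{x\text{ extends }u}D'\big(z_1+\dots+z_b+y_{b+1}(x)+\dots+y_m(x)\big)K_x,\qquad R_u=(W^{\otimes b})^{1/2}\otimes K_u^{\theta/2}.
\]
For $b=m,m-1,\dots,0$ we construct matrices $Y_u\succ0$, depending only on the labels after block $b$, such that
\begin{equation}\label{inv}
F_u+R_uY_uR_u\succeq0 .
\end{equation}
We keep track of $\Phi_b=\sum_{|u|=b\ell}\E\Tr Y_u^t$.

For $b=m$ take $Y_x=2d\,4^{\alpha m}I\otimes K_x^\kappa$. Then (\ref{inv}) is Lemma \ref{operator} tensored with $K_x$. Since $\kappa t=M$,
\[
\Phi_m\le(2d\,4^{\alpha m})^t\,2^N|G|^m\,r\,2^{-\varepsilon MN}.
\]

Now let $|u|=(b-1)\ell$, and fix the labels after block $b$. For $a\in\{0,1\}^\ell$ put $\hat Y_a=(|G|\Tr_b(Y_{ua}^t))^{1/t}$, where $\Tr_b$ is the partial trace over $z_b$. Every psd matrix $Z$ satisfies $Z\preceq|G|\,I\otimes\Tr_bZ$. Indeed, $|G|^{-1}I\otimes\Tr_bZ$ is the average of the $|G|^2$ conjugates of $Z$ by translations and modulations of $z_b$. By operator monotonicity,
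\[
Y_{ua}\preceq I\otimes\hat Y_a,\qquad \Tr\hat Y_a^t=|G|\Tr Y_{ua}^t .
\]
Thus $F_{ua}+W\otimes C_a^*C_a\succeq0$, where $W$ acts on $z_b$ and $C_a=\hat Y_a^{1/2}\big((W^{\otimes(b-1)})^{1/2}\otimes K_{ua}^{\theta/2}\big)$.

The matrix $F_{ua}$ is block diagonal in $z_b$, so Lemma \ref{peel} supplies a $4\eta$-sparse family $\Pi_a$. Neither $\hat Y_a$ nor $\Pi_a$ depends on the labels of block $b$. The matrix $F_u$ is the sum over $a$ of the diagonal block of $F_{ua}$ at $z_b=y_b(ua)$. Hence (\ref{inv}) holds for $u$ with
\[
Y_u=\sum_aA_a^*\Big(I-\eta\big(I-\Pi_a(y_b(ua))\big)\Big)A_a,\qquad A_a=C_aR_u^{-1}=\hat Y_a^{1/2}\big(I\otimes K_{ua}^{\theta/2}K_u^{-\theta/2}\big).
\]
Apply Lemma \ref{moment} to the labels of block $b$. Averaging over the later labels and summing over $u$, we get $\Phi_{b-1}\le|G|\,2^{\varepsilon M\ell/2}\Phi_b$.

After $m$ steps, using $\varepsilon M=8$,
\[
\Phi_0\le(2d\,4^{\alpha m})^t\,2^N|G|^{2m}\,r\,2^{-4N}\le(2d\,4^{\alpha m})^t\,2^{-N}.
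\]
Since $N/t=3\alpha m$, this gives $\E\|Y_\emptyset\|_\infty\le\Phi_0^{1/t}\le2d\,2^{-\alpha m}$. The lemma follows from (\ref{inv}) for the empty string, because $K_\emptyset\preceq I$. $\Box$
\end{proof}

\begin{theorem}\label{main}
For every $\varepsilon>0$ there exist $c_\varepsilon>0$, an integer $k$ and a quadratic polynomial $f\ge0$ on $\Z^k$ with the following property. Let $n\ge1$, $q\ge2$ and $\emptyset\ne X\subseteq[q]^n$. If a convex set contains $X^{[2]}$ and satisfies all lattice inequalities of type $f$, then each of its semidefinite descriptions has size at least $c_\varepsilon|X|q^{-\varepsilon n}$. In particular,
\[
c_\varepsilon|X|q^{-\varepsilon n}\le\sxc(X^{[2]})\le|X| .
\]
\end{theorem}

\begin{proof}
It is enough to prove the bound with $q^{-8\varepsilon n}$ for $\varepsilon\in(0,1)$. Write each letter with $\lceil\log_2q\rceil$ bits, and let $N_0=n\lceil\log_2q\rceil$. Put $m=\ell=\lceil\sqrt{N_0}\,\rceil$ and append zeros to reach length $N=m\ell\le8n\log_2q$. Bounded values of $N$ are absorbed by $c_\varepsilon$, so we assume that $N$ is large.

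Let $\pi_j$ list the bits of the current letter up to and including position $j$. At an appended position let $\pi_j$ be the bit itself. On $X$, the sum $y(x)$ is then a sum of $\Z^k$-valued functions of single letters. So $f(y(x))\ge0$ is a lattice inequality of type $f$ for each $S$.

Given a description of size $r-1$, Lemma \ref{fact} yields $f(y(x))=\Tr A(S)B(x)$. Restrict to the range of $\sum_xB(x)$ and apply a congruence, so that the mean of $B(x)$ over $X$ is $I$. The order is still at most $r$. Now $\Tr A(S)$ is the mean of $f(y(x))$ over $X$, which is $O(N^2)$. Here and below, implied constants depend only on $\varepsilon$.

The set $X'=\{x\in X\mid\Tr B(x)\le2r\}$ contains at least half of $X$. Put $K_x=B(x)/|X|$ on $X'$ and $K_x=0$ on all other strings. Suppose that $2r\le|X|2^{-\varepsilon N}$. Since $|G|^{2m}=2^{O(\sqrt N\log N)}$, Lemma \ref{almost} applies and gives
\begin{equation}\label{lower}
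\E\Tr\Big(A(S)\sum_xD_L(y(x))K_x\Big)\ \ge\ -O(N^2)\,2^{-\alpha\sqrt N}.
\end{equation}

For each $x$, the vector $y(x)$ is a sum of $N$ independent uniform elements of $\Sigma$. Let $P$ be its distribution. The left side of (\ref{lower}) equals $\frac{|X'|}{|X|}\sum_yP(y)D_L(y)f(y)$. By the local central limit theorem, $P(0)=\Theta(N^{-k/2})$, $P(y)=(1+o(1))P(0)$ on $\{0,1\}^k$, and $\max P\le(1+o(1))P(0)$. Replacing a vector by its representative in the box does not increase its norm. So parts (i) and (ii) of Lemma \ref{testfn} give
\[
\sum_yP(y)D_L(y)f(y)\le(-2+1+o(1))P(0).
\]
The left side of (\ref{lower}) is therefore at most $-\Omega(N^{-k/2})$, a contradiction for large $N$. Hence $2r>|X|2^{-\varepsilon N}\ge|X|q^{-8\varepsilon n}$, and $r-1\ge r/2$ finishes the proof. $\Box$
\end{proof}

\begin{corollary}\label{cut}
The semidefinite and the linear extension complexity of the correlation polytope and of the cut polytope of order $n$ are $2^{n-o(n)}$. Those of $\B$ are $(n!)^{1-o(1)}$.
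\end{corollary}

The theorem also applies when each facility has a list of admissible locations.

\begin{corollary}
Let $\Gamma$ be a $q$-regular bipartite graph on $n+n$ vertices, $3\le q\le n$, with $v$ perfect matchings. The face of $\B$ given by $Y_{ij,ij}=0$ for $ij\notin\Gamma$ has $\sxc=v^{1-o(1)}$ as $n\to\infty$, uniformly in $q$ and $\Gamma$.
\end{corollary}

\begin{proof}
Numbering the neighbours of each facility identifies the face with $X^{[2]}$ for a set $X\subseteq[q]^n$ of size $v$. The van der Waerden bound on permanents \cite{Eg} gives $v\ge(q/e)^n\ge q^{n/12}$. So Theorem \ref{main} gives $\sxc\ge c_\varepsilon v^{1-12\varepsilon}$. $\Box$
\end{proof}

\subsection{Previously Known Bounds}

For linear descriptions, Fiorini et al.\ \cite{FMPTW} proved the bound $2^{\Omega(n)}$ for the correlation polytope. Kaibel and Weltge \cite{KW} obtained $1.5^n$, the largest explicit base we know of. Aurora and Tiwary \cite{AT} proved $2^{\Omega(n)}$ for linear relaxations of $\B$ that satisfy known families of facets.

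For semidefinite descriptions, Lee, Raghavendra and Steurer \cite{LRS} proved $2^{n^{\Omega(1)}}$ for the cut polytope. Recent preprints give exponential or nearly exponential bounds for perfect matchings \cite{OA}, constraint satisfaction \cite{KL,PP} and stable sets \cite{PP}. A stable set polytope is a projection of a face of the correlation polytope, and the correlation polytope of order $\lfloor n/2\rfloor$ is isomorphic to a face of $\B$. This is how \cite{PP} yields the bound $2^{\Omega(n)}$ quoted in the introduction. In the other direction, Fawzi, Saunderson and Parrilo \cite{FSP} showed that squares of degree $\lceil n/2\rceil$ describe the cut polytope exactly. By Corollary \ref{cut}, no description is exponentially smaller than theirs.

Several ideas above have earlier sources. Testing a factorization against a signed function that is non-negative on a class of squares is the method of \cite{LRS}. Lemma \ref{hard} is a norm version of the lifting theorems of \cite{LRS,KL}, and squares with few frequencies appear in \cite{FSP}. Bit-by-bit information arguments were used for linear formulations in \cite{BM}. The passage from an entropy inequality to a multiplicative moment inequality is modelled on entropy accumulation \cite{DFR} and on the interpolation method of \cite{Be}.

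\section{Insufficiency of inequality (\ref{gen})}\label{insuf}

Aurora and Mehta proved that their relaxation, which has a psd constraint of order $n^2+1$, stays inexact when all instances of (\ref{gen}) are added. We extend this to every relaxation of size $(n!)^{1-\Omega(1)}$. The reason is that (\ref{gen}) can be imposed at about the square root of the full cost.

\begin{lemma}\label{half}
Some convex set ${\cal K}_0\supseteq\B$ satisfies all instances of (\ref{gen}) and has a semidefinite description of size at most $(n^2+1)\,n!/\lfloor n/2\rfloor!=(n!)^{1/2+o(1)}$.
\end{lemma}

\begin{proof}
Let $h=\lfloor n/2\rfloor$. Let $\cal V$ be the space of functions of a permutation $\sigma$ spanned by the functions of $(\sigma(i))_{i>h}$ and by the products of an $x_{ij}$ with a function of $(\sigma(i))_{i\le h}$. Its dimension obeys the stated bound, and it contains $1$ and every $x_{ij}$.

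Consider the linear functionals $\tilde\E$ on real functions of $\sigma$ with $\tilde\E1=1$ and $\tilde\E v^2\ge0$ for all $v\in\cal V$. Let ${\cal K}_0$ consist of the matrices $(\tilde\E x_{ij}x_{i'j'})$. It contains $\B$, and the matrix of $(v,v')\mapsto\tilde\E vv'$ gives a description of size $\dim\cal V$.

For integers $a,b,s$ put $v_s=[s<a]-[s<b]-(a-b)[s=b]$, where brackets denote indicators. Then
\[
\textstyle\sum_{s\in\Z}v_s^2=(a-b)(a-b-1).
\]
Indeed, the sum is $(a-b-1)+(a-b-1)^2$ if $a>b$, and $(b-a)+(b-a)^2$ otherwise. Take $a=\sum_{i>h}n_{i\sigma(i)}$ and $b=\beta-1-\sum_{i\le h}n_{i\sigma(i)}$. Then each $v_s$ lies in $\cal V$, only finitely many are non-zero, and the sum equals the left side of (\ref{gen}). $\Box$
\end{proof}

\begin{theorem}
Fix $\varepsilon>0$ and let $n$ be large. If ${\cal K}\supseteq\B$ has a semidefinite description of size at most $(n!)^{1-\varepsilon}$, then some point of $\cal K$ outside $\B$ satisfies every instance of (\ref{gen}).
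\end{theorem}

\begin{proof}
Placing the two descriptions on a block diagonal describes ${\cal K}\cap{\cal K}_0$ with size at most $(n!)^{1-\varepsilon}+(n!)^{1/2+o(1)}$. This set contains $\B$, and by Corollary \ref{cut} it is not equal to $\B$. $\Box$
\end{proof}

\appendix
\section{Proof of Lemma \ref{hard}}\label{apxA}

\begin{proof}
We use the theorem of Grigoriev \cite{Gr} and Schoenebeck \cite{Sc}. There is a constant $\gamma>0$ such that, for all large $h$, some unsatisfiable system of $O(h)$ equations $z_iz_jz_l=\pm1$ in $z\in\{\pm1\}^h$ admits a real linear functional $\tilde\E$ on functions of $z$ with these properties:
\begin{itemize}
\item $\tilde\E1=1$, and $|\tilde\E z^I|\le1$ for every monomial $z^I$;
\item $\tilde\E p^2\ge0$ whenever $\deg p\le\gamma h$;
\item $\tilde\E$ maps the left side of each equation to its right side.
\end{itemize}
Let $g(z)$ be the number of violated equations minus one. Then $g\ge0$ and $\tilde\E g=-1$. Fix a power of two $Q$ with $Q^{\gamma/4}\ge16$. For $s\in\{\pm1\}^{h\times Q}$ and $u\in[Q]^h$ put $s(u)=(s_{i,u_i})_{i\in[h]}$.

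\emph{Step 1.} We claim that, for large $h$, there are no psd matrices with
\begin{equation}\label{frob}
g(s(u))=\Tr A(s)B(u),\qquad \|A(s)\|_2,\ \|B(u)\|_2\le2^{h/2}\qquad\text{for all }s,u .
\end{equation}

First let $A$ be a psd-valued function of one uniform row $s\in\{\pm1\}^Q$, and let $u\in[Q]$. Write $A_\pm=\E[A\mid s_u=\pm1]=\bar A\pm\hat A_u$, and put
\[
U=\tfrac12(A_+^{1/2}+A_-^{1/2}),\qquad V=\tfrac12(A_+^{1/2}-A_-^{1/2}).
\]
Then $U^2+V^2=\bar A$, $UV+VU=\hat A_u$ and $U\succeq\pm V$. In an eigenbasis of $V$ we get $|(\hat A_u)_{ii}|=2U_{ii}|V_{ii}|\ge2V_{ii}^2$. Hence $\|V^2\|_2\le\|\hat A_u\|_2/2$.

Let $\lambda=\sqrt Q$, and let $G_u$ be the block column with entries $U,\sqrt\lambda V$ multiplied by its adjoint. With the row vector $w_z=(1,z/\sqrt\lambda)$ we have $A_z=(w_z\otimes I)G_u(w_z\otimes I)^*$ for $z=\pm1$. Also $\|G_u\|_2=\|U^2+\lambda V^2\|_2$. By Bessel's inequality,
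\[
\E_u\|G_u\|_2^2\le2\|\bar A\|_2^2+\tfrac12\textstyle\sum_u\|\hat A_u\|_2^2\le2\,\E\|A\|_2^2 .
\]

Now assume (\ref{frob}). Apply this construction to the first row of $s$, with the other rows as parameters. Apply it next to the second row of the resulting psd-valued function, and so on. We obtain psd matrices $G_u$, $u\in[Q]^h$, with blocks $G_u(I,J)$ indexed by subsets of $[h]$, such that
\[
\E[A(s)\mid s(u)=z]=\sum_{I,J}\lambda^{-(|I|+|J|)/2}z^Iz^JG_u(I,J),\qquad \E_u\|G_u\|_2^2\le4^h .
\]
Fix $u$ with $\|G_u\|_2\le2^h$, and put $\Gamma_{IJ}=\lambda^{-(|I|+|J|)/2}\Tr G_u(I,J)B(u)$. Then $\Gamma$ is psd and $g(z)=\sum_{I,J}\Gamma_{IJ}z^Iz^J$.

Apply $\tilde\E$ to this identity. The terms with $|I|,|J|\le\gamma h$ have a non-negative sum. Each other term has absolute value at most $2^{3h/2}\lambda^{-\gamma h/2}\le2^{3h/2}16^{-h}$. There are at most $4^h$ terms, so $-1\ge-2^{-h/2}$. This is false, and the claim follows.

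\emph{Step 2.} Encode $s$ and $u$ by bits. The function $g(s(u))$ is a sum of $O(h)$ bounded terms, each depending on $O(1)$ bits. Expand it as a multilinear polynomial. Introduce a variable for each bit of $s$, and for each product of bits of $s$ that belong to a common term. Let $a(s)$ be the vector of these variables, and define $b(u)$ likewise. Together there are $k$ variables, with $h\le k=O(h)$. We have $g(s(u))=f_0(a(s),b(u))$ for a quadratic polynomial $f_0$ whose coefficients have absolute sum $\Lambda_0=O(h)$.

Write each product variable $y''$ as $yy'$, where $y$ and $y'$ stand for shorter products or single bits. Add Rosenberg's penalty \cite{Ro}
\[
\Lambda_0\big(yy'-2(y+y')y''+3y''\big).
\]
On $0/1$ values it vanishes if $y''=yy'$ and is at least $\Lambda_0$ otherwise. The resulting polynomial $f_1$ is non-negative on $\{0,1\}^k$.

Let $\Lambda_1=O(h^2)$ be the absolute sum of the coefficients of $f_1$, and put $f=f_1+2\Lambda_1\sum_jy_j(y_j-1)$. At an integer point outside $\{0,1\}^k$ we have $\sum_jy_j(y_j-1)\ge\frac12\max_jy_j^2$ and $|f_1(y)|\le\Lambda_1\max_jy_j^2$. So $f\ge0$ on $\Z^k$. It has the required growth, and $f(a(s),b(u))=g(s(u))$.

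\emph{Step 3.} Let $\cal C$ be the convex hull of $\{|\phi|^2:\|\phi\|_*\le1\}$. It is compact and contains $0$. Suppose that the restriction of $2^{-h}f$ to $\{0,1\}^k$ lies in $\cal C$. Then $f=\sum_j|\phi_j|^2$ there, with $\sum_j\|\phi_j\|_*^2\le2^h$.

A character of $(a,b)$ is a character of $a$ times a character of $b$. So $\phi_j(a,b)=\langle p_j(a),p'_j(b)\rangle$ for vectors of squared length $\|\phi_j\|_*$. The matrices
\[
A(s)=\textstyle\bigoplus_jp_j(a(s))\,p_j(a(s))^*,\qquad B(u)=\bigoplus_jp'_j(b(u))\,p'_j(b(u))^*
\]
then satisfy (\ref{frob}), which is impossible. Hence a linear functional $D_0$ is smaller at $2^{-h}f$ than everywhere on $\cal C$. It is negative at $f$, because $0\in\cal C$. Scaling it to take the value $-2$ at $f$ proves the lemma. $\Box$
\end{proof}

\section{Proof of Lemma \ref{testfn}}\label{apxB}

\begin{proof}
Take $k,f,D_0$ from Lemma \ref{hard}, with $h$ large in terms of $T$. Put $\Lambda=k^C$ and $\delta=5^{-T}/k$.

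Fix a smooth even function $\chi$ equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $0<r\le1$ let $\chi_r$ be the convolution kernel on $\Z$ whose Fourier multiplier on $[-\pi,\pi]$ is $\chi(\xi/r)$. Then $\chi_r(u)=r\check\chi(ru)$ for a fixed Schwartz function $\check\chi$. Writing $\Delta$ for the forward difference, we have
\begin{equation}\label{kernels}
\sum_u|\chi_r(u)|=O(1),\qquad\sum_u|\Delta\chi_r(u)|=O(r),\qquad\sum_uu^2\big(|\chi_r(u)|+|\Delta\chi_r(u)|\big)=O(r^{-2}).
\end{equation}

Let the frequencies of $\phi$ be covered by $T$ balls of radius $r=\delta$. As long as two centres are within distance $4r$, delete one of them and replace $r$ by $5r$. We end with a cover by balls of radius $r=5^j\delta\le1/k$, for some $j<T$, whose centres are more than $4r$ apart.

Fix a centre $\xi$. Let $\phi_\xi$ be the part of $\phi$ with frequencies in its ball, and let $p(y)=e^{-i\langle\xi,y\rangle}\phi_\xi(y)$. For each other centre choose a coordinate in which it is more than $4r$ from $\xi$. These coordinates form a set $I$ with $|I|<T$. Convolving $e^{-i\langle\xi,y\rangle}\phi(y)$ with $\chi_r$ in the coordinates of $I$ gives exactly $p$. Thus $|p|\le\chi_{r,I}*|\phi|$, where $\chi_{r,I}$ is the product of $|\chi_r|$ in the coordinates of $I$ and the unit mass $\mathbf 1_0$ at $0$ in the others.

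On $\{0,1\}^k$ we have
\[
p(y)=\sum_{J\subseteq[k]}(\Delta_Jp)(0)\prod_{l\in J}y_l ,
\]
where $\Delta_J$ takes the difference in every coordinate of $J$. The norm $\|\cdot\|_*$ is submultiplicative and $y_l=(1-e^{i\pi y_l})/2$, so each monomial has norm at most one. The frequencies of $p$ lie within $r$ of $0$. So a difference of $p$ in one coordinate equals its convolution with $\Delta\chi_r$ in that coordinate. Therefore
\[
\|\phi_\xi\|_*\le\sum_J|(\Delta_Jp)(0)|\le\Big((\mathbf 1_0+|\Delta\chi_r|)^{\otimes k}*\chi_{r,I}*|\phi|\Big)(0).
\]

Let $\mu(y)$ be $T$ times the sum of $\big((\mathbf 1_0+|\Delta\chi_r|)^{\otimes k}*\chi_{r,I}\big)(-y)$ over all $T$ possible radii and all $I$ with $|I|<T$. Then $\mu$ does not depend on $\phi$, and $\|\phi\|_*\le\sum_y\mu(y)|\phi(y)|$. By (\ref{kernels}), the kernel $(\mathbf 1_0+|\Delta\chi_r|)^{\otimes k}$ has mass $(1+O(1/k))^k=O(1)$. It follows that $\sum_y\mu(y)(1+\|y\|^2)$ is bounded by a polynomial in $k$ for fixed $T$.

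Put $\nu=2^{1-h}\big(\sum_y\mu(y)\big)\mu$. By Cauchy--Schwarz, $\sum_y\nu(y)|\phi(y)|^2\ge2^{1-h}\|\phi\|_*^2$. Together with Lemma \ref{hard} this gives (i) and (iii). Since $k\le Ch$, the factor $2^{1-h}$ makes (ii) hold for large $h$. $\Box$
\end{proof}

\end{document}
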